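# The Critical Error Tolerance of the Inexact Golden Ratio Primal-Dual Algorithm Is Exponentially Small in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact golden ratio primal-dual algorithm accepts a subproblem solution when its residual, weighted by the norm of the iterate, is below a prescribed tolerance. Its convergence theorem assumes summable tolerances. We determine how far this assumption can be relaxed, for problems with a saddle point and under the usual step size condition. In finite dimension, limit points are guaranteed to be saddle points if and only if the tolerances tend to zero, even when the iterates are unbounded. This guarantee deteriorates exponentially with the dimension. For every large $n$ and every tolerance $\epsilon\le1$, we construct a linear program of dimension $n$ on which admissible errors make the algorithm cycle between a saddle point and a point at distance one whose gap is at least $e^{cn}\epsilon$. A corresponding upper bound shows that the largest constant tolerance keeping the gap of such limit points below one is $e^{-\Theta(n)}$. In Hilbert space, vanishing tolerances are not sufficient.

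**Keywords:** Convex Optimization, Inexact Primal-Dual Algorithm, Nonsummable Errors, Golden Ratio, Lower Bound.

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces with $n=\dim X+\dim Y$. We study

$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y),\tag{1}$$

where $f$ and $g$ are proper closed convex functions and $A$ is linear. For $w=(x,y)$ and $w'=(x',y')$ in $\operatorname{dom}f\times\operatorname{dom}g$, put

$$\Gamma(w,w')=L(x,y')-L(x',y)=-\Gamma(w',w).$$

A point $\bar w$ is a saddle point when the gap $G(w):=\Gamma(w,\bar w)$ is nonnegative for all $w$. The KKT residual

$$\operatorname{res}(w)=\operatorname{dist}\big(0,\ (\partial f(x)+A^*y)\times(\partial g(y)-Ax)\big)$$

is lower semicontinuous and vanishes exactly at saddle points. By convexity,

$$G(w)\le \operatorname{res}(w)\,\|w-\bar w\|.\tag{2}$$

A standard method for (1) is that of Chambolle and Pock (2011). Chang and Yang (2021) replaced its extrapolation by the convex combination of Malitsky (2020), obtaining the golden ratio primal-dual algorithm (GRPDA). Rasch and Chambolle (2020) and Jiang et al. (2021) analyzed inexact primal-dual steps. In 2025, Liu, Fang and Qiu (2025) combined GRPDA with an absolute error criterion in which each residual is weighted by the norm of its own block. Their Theorem 3.1 states that, for summable tolerances, the iterates of this method (Ia-GRPDA) are bounded and their limit points solve (1).

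Summable errors go back to Rockafellar (1976), and several works go beyond them. Zaslavski (2011) showed that the proximal point method with small bounded errors generates an approximate solution. Le et al. (2026) treat bounded errors in proximal point and Tseng methods, and Lauga and Vaiter (2026) give cases in which vanishing errors suffice. For bounded runs, vanishing errors can be handled by compactness arguments for perturbed dynamical systems (Benaïm, 1999).

Without summability, however, a run may drift arbitrarily far away and then return. We know of no result that controls the limit points of such runs for general problems (1). We prove the following under Assumption 2.1.

- In finite dimension, limit points are guaranteed to be saddle points if and only if the tolerances tend to zero (Corollary 3.1).
- With a constant tolerance $\epsilon\le C^{-n}$, limit points within distance one of a saddle point have gap at most $2C^n\epsilon^\alpha$, for some $\alpha>0$ (Theorem 3.1).
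- For large $n$ and $\epsilon\le1$, this gap can be at least $e^{cn}\epsilon$, even for a linear program (Theorem 4.1). The critical tolerance is therefore $e^{-\Theta(n)}$ (Corollary 4.1).
- In Hilbert space, a run with vanishing tolerances can have a strong limit point that is not a saddle point (Theorem 4.2).

For comparison, the worst-case last-iterate error of the subgradient method with the standard constant step grows at most linearly with the dimension (Beretta et al., 2026).

## 2. Preliminaries

**Assumption 2.1** Problem (1) has a saddle point $\bar w$, and $\|A\|\le1$. The parameters satisfy $1<\phi\le\frac{1+\sqrt5}{2}$, $\ \tau,\sigma,\beta_1,\beta_2>0$ and $\tau\sigma<\phi$.

This is the step size condition of Chang and Yang (2021) with $A$ normalized. The letters $C$ and $c$ denote positive constants that depend only on these five parameters and may change from line to line.

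**Lemma 2.1** (Sudakov's inequality; Vershynin, 2018, Section 7.4) Let $U$ be a finite subset of a Euclidean space whose points are at mutual distance at least $1/2$, and let $\mathbf g$ be a standard Gaussian vector. Then $\mathbb E\max_{u\in U}\langle u,\mathbf g\rangle\ge c\sqrt{\log|U|}$, with $c$ absolute.

**Lemma 2.2** (Assouad, 1983) For some integer $m_0$ there is a map $\Theta:[-1,1]\to\mathbb R^{m_0}$ with $c|t-t'|\le\|\Theta(t)-\Theta(t')\|^2\le C|t-t'|$.

The next curve plays the role of the critical arc in the example of Whitney (1935).

**Lemma 2.3** There are $\gamma>0$ and a curve $s:\mathbb R\to\ell^2$ with the following properties.

1. $\|s(t)\|=e^{\gamma t}$, and $\|s(t)-s(t')\|\le Ce^{\gamma t}\sqrt{t-t'}$ for $0\le t-t'\le1$.
2. $\langle s(t)-s(t'),s(t)\rangle\ge0$ for all $t,t'$.
3. The image of an interval of length $M\ge1$ spans a subspace of dimension at most $CM$.

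*Proof.* Scale $\Theta$ so that $\|\Theta\|\le1/2$, and put $W=(\Theta,\sqrt{1-\|\Theta\|^2})$. Then $W$ takes unit values and is $1/2$-Hölder. Moreover, $\langle W(t),W(t')\rangle\le e^{-\gamma|t-t'|}$ for some $\gamma>0$.

Let $V(t)=\cos(\pi t/2)W(t)$ for $|t|\le1$ and $V(t)=0$ otherwise. The vector $U(t)=(V(t-i))_{i\in\mathbb Z}$ has norm one and at most two nonzero blocks. By the Cauchy–Schwarz inequality, $\langle U(t),U(t')\rangle\le e^{-\gamma|t-t'|}$.

Put $s(t)=e^{\gamma t}U(t)$. Properties 1 and 3 follow directly, and $\langle s(t),s(t')\rangle\le e^{\gamma(t+t'-|t-t'|)}\le e^{2\gamma t}$ gives property 2. ∎

## 3. Algorithm and convergence properties

### 3.1. Inexact GRPDA with absolute error criteria

**Algorithm 1** (Ia-GRPDA) Choose $x^0=z^0$, $y^0$ and tolerances $\epsilon_k,\varsigma_k\ge0$. For $k=1,2,\dots$, perform the following steps.

**Step 1.** Set $z^k=\frac{\phi-1}{\phi}x^{k-1}+\frac1\phi z^{k-1}$.

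**Step 2.** Find $x^k$ and $d_1^k$ with

$$d_1^k\in\partial f(x^k)+A^*y^{k-1}+\frac{x^k-z^k}{\tau},\qquad \|d_1^k\|\le\frac{\epsilon_k}{\max\{\beta_1,\|x^k\|\}}.\tag{3}$$

**Step 3.** Find $y^k$ and $d_2^k$ with

$$d_2^k\in\partial g(y^k)-Ax^k+\frac{y^k-y^{k-1}}{\sigma},\qquad \|d_2^k\|\le\frac{\varsigma_k}{\max\{\beta_2,\|y^k\|\}}.\tag{4}$$

A *run* is any sequence $w^k=(x^k,y^k)$ satisfying these conditions. Our results thus concern the acceptance tests, whatever inner solver is used.

This is the method of Liu et al. (2025) with $\sigma=\beta\tau$, identity metrics $S$ and $T$, and the primal subproblem centered at $z^k$ as displayed there. The results of this section extend to general $S$ and $T$ with $\tau\sigma\|T^{-1/2}AS^{-1/2}\|^2<\phi$ by a linear change of variables. The constants then also depend on $S$, $T$ and $\|A\|$.

### 3.2. Convergence properties

Fix $\epsilon\in(0,1]$ and a run with $\limsup_k\max\{\epsilon_k,\varsigma_k\}\le\epsilon$. We use only that $\|d_1^k\|+\|d_2^k\|\le C\epsilon$ for large $k$, so we may translate the problem to have $\bar w=0$.

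Equip $X\times Y$ with the Euclidean norm

$$|(x,y)|^2=\frac{\phi}{(\phi-1)\tau}\|x\|^2+\frac1\sigma\|y\|^2,$$

and write $[\cdot,\cdot]$ for its inner product. Put $\zeta^k=(z^{k+1},y^{k-1})$, $\chi=\sqrt{\tau\sigma/\phi}<1$, and

$$r_k^2=\frac{1-\chi}{2}\Big(\frac\phi\tau\|x^k-z^{k+1}\|^2+\frac\phi\tau\|x^{k+1}-x^k\|^2+\frac1\sigma\|y^k-y^{k-1}\|^2\Big).$$

The first lemma is the estimate of Chang and Yang (2021) with residuals included. It is important that $w$ need not be a saddle point.

**Lemma 3.1** There are $k_0$ and $\hat\epsilon=C\epsilon$ such that, for $k\ge k_0$ and $w\in\operatorname{dom}f\times\operatorname{dom}g$,

$$|\zeta^{k+1}-w|^2+r_k^2+2\Gamma(w^k,w)\le(|\zeta^k-w|+\hat\epsilon)^2,\tag{5}$$

$$|\zeta^{k+1}-\zeta^k|+|w^k-\zeta^k|\le Cr_k,\qquad \operatorname{res}(w^k)\le C(r_k+\epsilon).\tag{6}$$

*Proof.* The bounds (6) follow from (3), (4) and the identities

$$x^k-z^k=\phi(x^k-z^{k+1}),\qquad z^{k+2}-z^{k+1}=\tfrac{\phi-1}{\phi}(x^{k+1}-z^{k+1}).$$

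For (5), the subgradient inequalities give

$$\begin{aligned}
f(x^{k+1})-f(x)&\le\langle d_1^{k+1}-A^*y^k-\tfrac1\tau(x^{k+1}-z^{k+1}),\,x^{k+1}-x\rangle,\\
f(x^k)-f(x^{k+1})&\le\langle d_1^k-A^*y^{k-1}-\tfrac\phi\tau(x^k-z^{k+1}),\,x^k-x^{k+1}\rangle,\\
g(y^k)-g(y)&\le\langle d_2^k+Ax^k-\tfrac1\sigma(y^k-y^{k-1}),\,y^k-y\rangle.
\end{aligned}$$

Add them and write the quadratic terms as squared norms, using

$$\|x^{k+1}-x\|^2=\tfrac{\phi}{\phi-1}\|z^{k+2}-x\|^2-\tfrac1{\phi-1}\|z^{k+1}-x\|^2+\tfrac1\phi\|x^{k+1}-z^{k+1}\|^2.$$

This yields

$$\begin{aligned}
2\Gamma(w^k,w)\le{}&|\zeta^k-w|^2-|\zeta^{k+1}-w|^2-\tfrac{2}{1-\chi}r_k^2+\tfrac{\phi-1-1/\phi}{\tau}\|x^{k+1}-z^{k+1}\|^2\\
&+2\langle y^k-y^{k-1},A(x^k-x^{k+1})\rangle+C\epsilon(|\zeta^k-w|+r_k).
\end{aligned}$$

Here $\phi-1-1/\phi\le0$, and the coupling term is at most $\frac{2\chi}{1-\chi}r_k^2$. Since $C\epsilon r_k\le r_k^2+C^2\epsilon^2$, we obtain (5). ∎

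Fix $N>k_0$ and look backward in time. For $0\le t\le N-k_0$, put

$$a_t=\zeta^{N-t},\qquad \rho_t=|a_t|+\hat\epsilon t.$$

Taking $w=0$ in (5) gives $|a_{t-1}|^2+r_{N-t}^2\le(|a_t|+\hat\epsilon)^2$. Hence

$$\rho_{t-1}\le\rho_t,\qquad r_{N-t}^2\le\rho_t^2-\rho_{t-1}^2.\tag{7}$$

Next we compare the run with a time shift of itself, in the spirit of Crandall and Liggett (1971). Write

$$D_{k,j}=|\zeta^k-\zeta^j|^2,\qquad \Delta^k=\zeta^{k+1}-\zeta^k,\qquad \xi^k=w^k-\tfrac12(\zeta^k+\zeta^{k+1}).$$

By (6), $|\Delta^k|$ and $|\xi^k|$ are at most $Cr_k$.

**Lemma 3.2** For $N-t\le k,j<N$,

$$D_{k+1,j+1}-D_{k,j}+r_k^2+r_j^2\le2[\Delta^k,\xi^j]+2[\Delta^j,\xi^k]+C\hat\epsilon\rho_t.\tag{8}$$

In particular,

$$D_{k+1,j+1}-D_{k,j}\le Cr_k^2+C\hat\epsilon\rho_t.\tag{9}$$

*Proof.* Apply (5) at index $k$ with $w=w^j$, and at index $j$ with $w=w^k$. The error terms are at most $C\hat\epsilon\rho_t$, because $|\zeta^k|,|\zeta^j|,r_k,r_j,\hat\epsilon\le\rho_t$. When we add the two inequalities, the $\Gamma$ terms cancel, and expanding the squares gives (8). Young's inequality then gives (9). ∎

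The dimension enters only in the next lemma. It says that a run cannot arrive from far away at an average speed above $C^n\epsilon$.

**Lemma 3.3** For all sufficiently large $N$,

$$\rho_t\le C^n(|\zeta^N|+\hat\epsilon t),\qquad 0\le t\le N-k_0.$$

*Proof.* **Inner products.** Let $0<s<t$. Summing (9) over $s$ steps from $(k,j)=(N-t,N-s)$ and using (7), we get

$$|a_{t-s}-a_0|^2\le|a_t-a_s|^2+C(\rho_t^2-\rho_{t-s}^2)+C\hat\epsilon s\rho_t.$$

Since $|a_t|^2-|a_{t-s}|^2\le\rho_t^2-\rho_{t-s}^2$, expanding gives

$$2[a_t,a_s]\le\rho_s^2+C\rho_t(\rho_t-\rho_{t-s}+\hat\epsilon s+\rho_0).\tag{10}$$

**Stopping times.** Let $M=4^J$, where the large integer $J$ is chosen below, and let $V=M^2\hat\epsilon$. For large $N$ we have $\rho_{N-k_0}\le M\hat\epsilon(N-k_0)$. Suppose that

$$\rho_{t_0}>M^2(\rho_0+\hat\epsilon t_0)$$

for some $t_0$. Then $1\le t_0<N-k_0$.

For $1\le i\le M$, let $t_i$ be the least $t>t_0$ with $\rho_t\le Vt/i$. It exists and is at most $N-k_0$. Put $R_i=\rho_{t_i}$ and $u_i=a_{t_i}/R_i$. The $R_i$ are nondecreasing and exceed both $V$ and $M^2\rho_0$. By minimality of $t_i$ and monotonicity of $\rho$,

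$$t_i=\lceil iR_i/V\rceil\le 2iR_i/V.$$

Consequently, $1-2/M\le|u_i|\le1$ and $(\hat\epsilon t_i+\rho_0)/R_i\le3/M$.

Let $j\ge i+2$. Then

$$t_j-t_i>(j-i)R_j/V-1\ge(j-i-1)R_{j-i-1}/V,$$

so $t_j-t_i\ge t_{j-i-1}>t_0$. This gives $\rho_{t_j-t_i}\ge R_{j-i-1}$. Minimality of $t_j$ also gives

$$\rho_{t_j-t_i}>V(t_j-t_i)/j\ge R_j-2(i/j)R_i.$$

Inserting these bounds in (10), we obtain

$$2[u_i,u_j]\le\frac{R_i}{R_j}+C\min\Big\{\frac ij,\ \frac{R_j-R_{j-i-1}}{R_i}\Big\}+\frac CM.\tag{11}$$

**Counting.** Fix a small constant $\theta\in(0,1)$. Partition $\{0,\dots,J\}$ into consecutive blocks on which $b\mapsto\lfloor\log_{1+\theta}R_{4^b}\rfloor$ is constant, with different values on different blocks. Suppose the $l$-th block is $\{b,\dots,b'\}$, of size $m_l$. Let $I_l$ be the set of odd multiples of $4^b$ not exceeding $4^{b'}$. Then $|I_l|\ge2^{m_l-1}$.

For $i<j$ in $I_l$ we have $j-i-1\ge4^b$, so (11) gives $2[u_i,u_j]\le1+C\theta+C/M$. For small $\theta$ and large $M$, the points of

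$$U_l=\{0\}\cup\{u_i:i\in I_l\}$$

are therefore at mutual distance at least $1/2$. Also $\log|U_l|\ge cm_l$.

For $i\in I_l$ and $j\in I_{l'}$ with $l<l'$, we have

$$1/M\le i/j\le4^{l-l'},\qquad R_i/R_j\le(1+\theta)^{1+l-l'}.$$

Thus (11) gives $[u_i,u_j]\le C(1+\theta)^{l-l'}$. For every choice of $u^{(l)}\in U_l$, summing a geometric series now yields

$$\Big|\sum_l\sqrt{m_l}\,u^{(l)}\Big|^2\le C\sum_lm_l=C(J+1).$$

Let $\mathbf g$ be a standard Gaussian vector for $|\cdot|$. By Lemma 2.1,

$$c(J+1)\le\mathbb E\sum_l\sqrt{m_l}\max_{u\in U_l}[u,\mathbf g]\le\sqrt{C(J+1)}\ \mathbb E|\mathbf g|\le\sqrt{C(J+1)n}.$$

Hence $J+1\le Cn$. If $J$ is a sufficiently large constant multiple of $n$, this is a contradiction. The lemma follows with the factor $M^2=16^J$. ∎

To pass from this bound to the last step, we use the hole-filling device of Widman (1971).

**Lemma 3.4** There is a constant $\alpha_0\in(0,1]$ such that, for $1\le T\le N-k_0$,

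$$r_{N-1}^2\le C(T^{-\alpha_0}\rho_T^2+\hat\epsilon T\rho_T).$$

*Proof.* Put $E(t)=\sum_{k=N-t}^{N-1}r_k^2$, which is at most $\rho_t^2$ by (7). Let $\Lambda\ge1$ be chosen below; until then, constants are independent of $\Lambda$. Let $t_*=\lceil4\Lambda^2\rceil$, and for $t_*\le t\le T/2$ put

$$h=\lceil\Lambda\sqrt t\rceil\le t,\qquad F=E(2t)-E(t).$$

Some interval $[m,m+h)\subset[N-2t,N-t)$ has $\sum r_k^2\le2hF/t$. By (6) and Cauchy–Schwarz,

$$D_{m,m+i}\le C\Lambda^2F,\qquad 0\le i\le h.$$

Write $E=E(N-m)\ge E(t)$. Summing (9) along diagonals gives

$$D_{k,j}\le B:=C(\Lambda^2F+E+\hat\epsilon t\rho_T)$$

whenever $m\le k,j\le N$ and $|k-j|\le h$.

Now sum (8) over all ordered pairs with $m\le k,j<N$ and $|k-j|\le h$. On each of the $2h+1$ diagonals, the differences of $D$ telescope to at least $-C\Lambda^2F$. The terms $r_k^2+r_j^2$ contribute at least $2hE$. For fixed $j$, the sum of $\Delta^k$ over $k$ telescopes and has norm at most $3\sqrt B$. Therefore

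$$2hE\le Ch\Lambda^2F+C\sqrt B\sqrt{tE}+Cht\hat\epsilon\rho_T.$$

Dividing by $h$ and using $\sqrt{BE}\le B$, we get

$$E\le C\Lambda^2F+CE/\Lambda+C\hat\epsilon t\rho_T.$$

Fix $\Lambda$ large enough to absorb the middle term. Then

$$E(t)\le\vartheta E(2t)+\hat\epsilon t\rho_T$$

for a constant $\vartheta<1$. Iterating over $t=t_*,2t_*,4t_*,\dots$ and using $r_{N-1}^2\le E(t_*)$ proves the claim. If $T<2t_*$, it follows directly from $r_{N-1}\le\rho_T$. ∎

**Theorem 3.1** Under Assumption 2.1, there are constants $C>1$ and $\alpha>0$ with the following property. If $0<\epsilon\le C^{-n}$ and $\limsup_k\max\{\epsilon_k,\varsigma_k\}\le\epsilon$, then every run satisfies

$$\limsup_{k\to\infty}\frac{\operatorname{res}(w^k)}{1+\|w^k-\bar w\|}\le C^n\epsilon^\alpha.$$

*Proof.* Take $T=\lceil\epsilon^{-1/2}\rceil$ and $\alpha=\alpha_0/4$. For large $N$, Lemmas 3.3 and 3.4 give

$$r_{N-1}\le C_1^n\epsilon^\alpha(1+|\zeta^N|)$$

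with a constant $C_1$. By (6), $|\zeta^N|\le|w^{N-1}|+Cr_{N-1}$. The term containing $r_{N-1}$ can be absorbed when $\epsilon\le C^{-n}$ with $C$ large enough. The residual bound in (6) completes the proof. ∎

**Corollary 3.1** The following are equivalent.

1. For every finite-dimensional problem satisfying Assumption 2.1, every limit point of every run is a saddle point.
2. $\epsilon_k\to0$ and $\varsigma_k\to0$.

*Proof.* If the tolerances vanish, Theorem 3.1 applies with arbitrarily small $\epsilon$. Thus $\operatorname{res}$ vanishes at every limit point.

Conversely, suppose $\epsilon_k\ge\epsilon>0$ infinitely often. Take $X=Y=\mathbb R$, $A=0$, $f(x)=x^2/2$ and $g(y)=y^2/2$, and start at zero. Choose $a>0$ with $a\max\{\beta_1,a\}\le\epsilon$. Let $d_1^k=a$ at those indices, and let all other residuals be zero.

Then $x^k=(z^k+\tau d_1^k)/(1+\tau)$ stays in $[0,a]$ and is at least $\tau a/(1+\tau)$ infinitely often. So some limit point differs from the unique saddle point $0$. The argument for $\varsigma_k$ is the same. ∎

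Boundedness, the other conclusion of Liu et al. (2025), does not survive this relaxation. If $f=g=0$, $A=0$ and $\sum\varsigma_k=\infty$, the largest admissible positive residuals drive $y^k\in\mathbb R$ to infinity.

## 4. Worst-case examples

We now show that the exponential factor in Theorem 3.1 is necessary. In the example, $y=(p,q)$, and $q$ slides toward the origin along a ray. While $x$ is near zero, the test (3) permits residuals of order $\epsilon$, however large $y$ is. We use them to hold $p$ away from equilibrium. When they stop, half an oscillation of $(x,p)$ carries $q$ to another ray, on which it slides slightly faster. Lemma 2.3 provides room for exponentially many such transfers.

### 4.1. A linear program

Fix $\epsilon\in(0,1]$ and an integer $M\ge1$, and use the constant tolerances $\epsilon_k=\varsigma_k=\epsilon$. Put $\eta=10^{-4}$ and $K=100$. Let $\mu/\epsilon$ and $\delta/\mu$ be small positive constants, fixed in Lemmas 4.1 and 4.3 respectively.

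Define $t_\circ$ by $e^{\gamma t_\circ}=\eta\delta$. Put $s_1=0$, and let $s_2,\dots,s_J$ be the values of $s$ on a uniform grid of $[t_\circ,t_\circ+M]$, including both endpoints. By Lemma 2.3, we can arrange that

$$\|s_{j+1}-s_j\|\le\eta\delta,\qquad \|s_J\|=\eta\delta e^{\gamma M},\qquad \log J\le CM.$$

Their span $\mathcal S$ has dimension at most $CM$.

Choose unit vectors $e_0,\dots,e_J\in\mathbb R^m$ with $m\le CM$ and $|\langle e_i,e_j\rangle|\le\eta$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

In $Q=\mathcal S\times\mathbb R^m\times\mathbb R^3$, define

$$\begin{aligned}
v_0&=0,& v_j&=(s_j,\ \delta e_j,\ K\delta,\ \delta,\ 2(-1)^j\delta)&&(1\le j\le J),\\
b_0&=(0,0,0,-1,0),& b_j&=(0,\ e_j,\ -2/K,\ 0,\ 0)&&(1\le j<J).
\end{aligned}$$

Let $\nu_j=v_{j+1}-v_j$, and put

$$\mathcal V'=\{0\}\cup\{(s(t),0,0,0,0):t\in\mathbb R\},\qquad \mathcal V=\mathcal V'\cup\{v_1,\dots,v_J\}.$$

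These are subsets of $\ell^2\times\mathbb R^m\times\mathbb R^3$. The nonzero elements of $\mathcal V'$ are needed only for Theorem 4.2. Direct computation with Lemma 2.3 gives the following facts.

- **(a)** For distinct $i,j\ge1$, $\langle v_j-v_i,v_j\rangle\ge(1-\eta)\delta^2$. For $j\ge1$ and $v\in\mathcal V'$, $\langle v_j-v,v_j\rangle\ge K^2\delta^2$.
- **(b)** For $i,j\ge1$, $\langle b_0,v_i\rangle=-\delta$ and $\langle b_j,v_i\rangle=(\langle e_j,e_i\rangle-2)\delta$. All these numbers lie in $[-3\delta,-\delta]$. For every $j$, $|\langle b_j,\nu_j\rangle+\delta|\le\eta\delta$.
- **(c)** $1\le\|b_j\|^2\le1+4\eta$. For $i\ne j$, $\langle b_i,b_j\rangle\le5\eta$, and this product is zero if $i=0$ or $j=0$.
- **(d)** $\langle\nu_j,v_{j+1}\rangle=\theta_j\delta^2$, where $\theta_0=K^2+6$ and $8.9\le\theta_j\le9.1$ for $j\ge1$. Both $|\langle\nu_j,v_j\rangle|$ and $|\langle\nu_j,v_{j+1}\rangle|$ are at most $\|\nu_j\|^2\le2K^2\delta^2$.

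For (d), note that

$$0\le\langle s_{j+1}-s_j,s_{j+1}\rangle\le\|s_{j+1}-s_j\|^2,\qquad \langle\nu_j,v_j\rangle\le0\le\langle\nu_j,v_{j+1}\rangle.$$

By (a), $v_j$ lies in the convex cone

$$\mathcal N_j=\{q\in Q:\langle v_j-v,q\rangle\ge0\text{ for all }v\in\mathcal V\}.$$

Take $X=\mathbb R^m$, $Y=\mathbb R^m\times Q$, $Ax=(x,0)$, $f=0$, and

$$g(p,q)=\begin{cases}\displaystyle\max_{0\le i\le J}\langle v_i,q\rangle&\text{if }\langle e_j,p\rangle+\omega_j\langle b_j,q\rangle\le c_j\text{ for all }0\le j<J,\\ +\infty&\text{otherwise.}\end{cases}\tag{12}$$

The numbers $\omega_j>0$ and $c_j\ge\mu/4$ are chosen below. Since $g\ge0=g(0)$, the origin is a saddle point. We shall use two observations.

First, if $(p,q)$ is feasible and $q\in\mathcal N_j$, then $(0,v_j)\in\partial g(p,q)$. Second, whatever the value of $\omega_i$,

$$\text{constraint }i\text{ holds whenever }\langle e_i,p\rangle\le\mu/4\text{ and }\langle b_i,q\rangle\le0.\tag{13}$$

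### 4.2. Three admissible moves

The *state* after iteration $k$ is $(z^{k+1},p^k,q^k)$. Each move below is a finite sequence of admissible iterations, renumbered from $k=0$, during which $q$ stays in $\bigcup_j\mathcal N_j$.

**Lemma 4.1** There is a constant integer $\ell$ such that the following holds if $\mu/\epsilon$ is a small enough constant. Let $z,p\in\mathbb Re_j$ with $\|z\|\le2\tau\mu$ and $\|p\|\le2\mu$. Let $p'\in\{0,-\mu e_j\}$ and $t\ge\sigma\ell$. Then the state $(z,p,tv_i)$ can be moved to $(0,p',(t-\sigma\ell)v_i)$.

*Proof.* Choose

$$x^1=(p'-p)/\sigma-\xi,\qquad x^2=\dots=x^{\ell-1}=0,\qquad x^\ell=\xi,$$

where $\xi\in\mathbb Re_j$ solves

$$z^{\ell+1}=\phi^{-\ell}z+(1-1/\phi)(\phi^{1-\ell}x^1+\xi)=0.$$

For a large constant $\ell$, we have $\sigma\|\xi\|\le\mu/4$.

Put $p^k=p^{k-1}+\sigma x^k$ and $q^k=(t-\sigma k)v_i$. For $k\ge1$, $p^k$ equals $p'-\sigma\xi$ or $p'$. Hence all constraints hold by (b) and (13), and the dual steps are exact with subgradient $(0,v_i)$.

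Finally, $x^k$ and $d_1^k=p^{k-1}+(x^k-z^k)/\tau$ have norm at most $C\mu$. Thus (3) holds when $\mu/\epsilon$ is small enough. ∎

We also require $\mu\le\epsilon/\beta_1$.

**Lemma 4.2** Let $\|p\|\le\mu$ and $\hat q\in\mathcal N_j$. Suppose that $(p,\theta\hat q+t'v_j)$ is feasible for all $\theta\in[0,1]$ and $t'\ge0$. Then $(0,p,tv_j)$ can be moved to $(0,p,\hat q)$ for all sufficiently large $t$. The threshold does not depend on the constraints.

*Proof.* Write $t=\sigma N+t''$ with $0\le t''<\sigma$, and let $H_N=\sum_{i=1}^N1/i$. Keep $x^k=0$ and $p^k=p$. Then $d_1^k=p$, which is admissible. Put

$$q^k=\big(\sigma(N-k)+(1-\kappa_k)t''\big)v_j+\kappa_k\hat q,\qquad \kappa_k=\frac1{H_N}\sum_{i=1}^k\frac1{N-i+1}.$$

These points are feasible and lie in $\mathcal N_j$. With the subgradient $(0,v_j)$, we get

$$\|d_2^k\|=\frac{\|\hat q-t''v_j\|}{\sigma H_N(N-k+1)}.$$

Also $\max\{\beta_2,\|y^k\|\}\le B(N-k+1)$ with $B$ independent of $N$. Since $H_N\to\infty$, (4) holds for large $N$. ∎

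**Lemma 4.3** Let $\delta/\mu$ be a small enough constant, and let $0\le j<J$. For every sufficiently small $\omega_j$, there are $c_j\ge\mu/4$, $\hat q_j\in\mathcal N_j$ and $t_j>0$, independent of the other constraints, with these properties.

1. $\omega_j\langle b_j,\hat q_j\rangle=c_j+\mu$, and $\langle b_i,\hat q_j\rangle\le0$ for $i\ne j$.
2. Exact iterations move $(0,-\mu e_j,\hat q_j)$ to $(z,p,t_jv_{j+1})$, where $z,p\in\mathbb Re_j$, $\|z\|\le2\tau\mu$ and $\|p\|\le2\mu$.
3. $t_j\to\infty$ as $\omega_j\to0$.

*Proof.* Drop the index $j$ from $b_j,\nu_j,\omega_j$. Take any $\hat q\perp\nu$ and put $c_j=-\mu+\omega\langle b,\hat q\rangle$. Let $\tilde g\le g$ be obtained from (12) by keeping only the vectors $v_j,v_{j+1}$ and constraint $j$.

Run exact GRPDA for $\tilde g$ from $(0,-\mu e_j,\hat q)$. Changing $\hat q$ within $\nu^\perp$ only translates this trajectory in $q$. We choose $\hat q$ below.

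**The oscillation.** The variables $x,z,p$ remain multiples of $e_j$, so we regard them as scalars. The optimality conditions are

$$\begin{aligned}
x^{k+1}&=z^{k+1}-\tau p^k,\\
p^{k+1}&=p^k+\sigma(x^{k+1}-\lambda_{k+1}),\\
q^{k+1}&=q^k-\sigma(\tilde v_{k+1}+\omega\lambda_{k+1}b).
\end{aligned}$$

Here $\tilde v_{k+1}$ lies on the segment $[v_j,v_{j+1}]$, and $\lambda_{k+1}\ge0$ is the multiplier of the constraint. Put $\psi_k=-\langle b,\tilde v_k\rangle\in[0,3\delta]$. Let $N$ be the first $k$ with $z^{k+1}-\tau p^k<0$, allowing $N=\infty$ for now.

In one step, $p+\omega\langle b,q\rangle$ changes by

$$\sigma\big(x^{k+1}+\omega\psi_{k+1}-(1+\omega^2\|b\|^2)\lambda_{k+1}\big).$$

For $k<N$, this is nonnegative when $\lambda_{k+1}=0$. The constraint is active initially, so by complementarity it stays active through step $N$. Thus the displayed quantity is zero for $k<N$.

Put $Z_k=\omega\|b\|^2z^{k+1}$ and $\tau'=\tau(\phi-1)/\phi$. For $k<N$ we obtain

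$$\begin{aligned}
Z_{k+1}&=Z_k-\omega\tau'\|b\|^2p^k,\\
p^{k+1}&=p^k+\frac{\omega\sigma}{1+\omega^2\|b\|^2}\big(Z_k-\omega\tau\|b\|^2p^k-\psi_{k+1}\big).
\end{aligned}$$

This is a first-order scheme with step $\omega$ for $\dot Z=-\tau'\|b\|^2p$, $\dot p=\sigma Z$, with a forcing term of size $O(\delta)$. With $\Omega=\|b\|\sqrt{\sigma\tau'}$, the discrete Gronwall inequality gives

$$|p^k+\mu\cos(k\omega\Omega)|+\Big|Z_k-\frac{\mu\Omega}{\sigma}\sin(k\omega\Omega)\Big|\le C(\delta+\omega\mu)\tag{14}$$

for $k\le\min\{N,2\pi/(\omega\Omega)\}$.

For $k\le N$, $z^{k+1}$ is a convex combination of nonnegative numbers, so $Z_k\ge0$. If $\delta/\mu$ and $\omega$ are small, (14) therefore forces $N<2\pi/(\omega\Omega)$.

At the stopping time, $0\le z^{N+1}<\tau p^N$. Hence $p^N>0$ and $Z_N\le C\omega\mu$. By (14), $\sin(N\omega\Omega)$ is then close to $0$ and $\cos(N\omega\Omega)$ is close to $-1$. We conclude that

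$$N\le C/\omega,\qquad |p^k|\le2\mu\ \ (k\le N),\qquad |p^N-\mu|\le\eta\mu,\qquad 0\le z^{N+1}\le2\tau\mu.$$

**The displacement.** For $0\le k\le N$, write

$$q^k=q^N+a_kv_j+a_k'v_{j+1}+\Lambda_kb,\tag{15}$$

where $a_k,a_k'\ge0$, $a_k+a_k'\le\sigma N$, and $0\le\Lambda_k\le\Lambda:=\Lambda_0$. The constraint is active at both ends, so $\omega\langle b,q^0-q^N\rangle=p^N+\mu$. By (b), the terms in $v_j$ and $v_{j+1}$ contribute at most $C\delta$ in absolute value. For small $\delta/\mu$, it follows that

$$1.9\mu\le\omega\Lambda\le2.1\mu,\qquad \sigma N\|\nu\|^2\le\eta\Lambda\delta.\tag{16}$$

Define $t_j=\langle\nu,q^N-q^0\rangle/(\theta_j\delta^2)$. By (b), (d) and (16),

$$|\theta_jt_j\delta-\Lambda|\le2\eta\Lambda.$$

Thus $t_j\to\infty$ as $\omega\to0$. Moreover, $t_j\delta\le\Lambda/8.8$ for all $j$, and $t_j\delta\ge\Lambda/10$ for $j\ge1$.

Choose $\hat q=\hat q_j:=t_jv_{j+1}-(q^N-q^0)$. This vector is orthogonal to $\nu$, and with this choice $q^N=t_jv_{j+1}$. Since the constraint is active at step $N$,

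$$c_j=p^N+\omega t_j\langle b,v_{j+1}\rangle\ge(1-\eta)\mu-\frac{3\cdot2.1}{8.8}\mu\ge\frac\mu4.$$

**The other constraints.** For $i\ne j$, (b) and (15) give

$$\langle b_i,q^k\rangle\le-t_j\delta+\Lambda_k\langle b_i,b\rangle.$$

This is nonpositive by (c): the last product vanishes for $j=0$, and $t_j\delta\ge5\eta\Lambda$ for $j\ge1$. Also $\langle e_i,p^ke_j\rangle\le2\eta\mu$. Hence constraint $i$ holds by (13).

**The other linear pieces.** Let $v\in\mathcal V\setminus\{v_j,v_{j+1}\}$. Suppose first that $j=0$. If $v\in\mathcal V'$, then $\langle v,q^k\rangle=0=\langle v_0,q^k\rangle$, because $s_1=0$. Otherwise, (a) and (b) give $\langle v_1-v,q^k\rangle\ge0$.

Now let $j\ge1$. By (a) and (d),

$$\langle v_{j+1}-v,v_j\rangle\ge\langle\nu,v_j\rangle\ge-\|\nu\|^2.$$

Using (a), (b), (15) and (16), we get

$$\langle v_{j+1}-v,q^k\rangle\ge\begin{cases}\Lambda\delta\big((1-\eta)/10-\eta-2\eta\big)>0,&v\notin\mathcal V',\\ \Lambda\delta\big(K^2/10-\eta-3\big)>0,&v\in\mathcal V'.\end{cases}$$

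So $q^k\in\mathcal N_j\cup\mathcal N_{j+1}$ in all cases. Since $\hat q_j\perp\nu$, we have $\hat q_j\in\mathcal N_j$.

We have shown that $g=\tilde g$ at every iterate. Since $\tilde g\le g$, subgradients of $\tilde g$ at these points are subgradients of $g$. The trajectory is therefore an exact run for (12). ∎

### 4.3. Lower bounds

**Theorem 4.1** Fix parameters as in Assumption 2.1. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$ and $\epsilon\in(0,1]$, some problem (1) of dimension $n$ has the following properties.

1. The function $f$ is zero, $g$ is polyhedral, $\|A\|=1$, and the origin is a saddle point.
2. With $\epsilon_k=\varsigma_k=\epsilon$, there is a periodic run that starts at the origin and passes through a point $w^*$ satisfying

$$\|w^*\|=1,\qquad \operatorname{res}(w^*)\ge G(w^*)\ge e^{cn}\epsilon.$$

*Proof.* For $0\le j<J$, let stage $j$ start from $(0,0,tv_j)$ and consist of four moves.

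- Set $p=-\mu e_j$ by Lemma 4.1.
- Move $q$ to $\hat q_j$ by Lemma 4.2.
- Apply Lemma 4.3.
- Reset $z$ and $p$ to zero by Lemma 4.1.

We check the feasibility hypothesis of Lemma 4.2. Constraints $i\ne j$ hold by (b), (13) and property 1 of Lemma 4.3. For constraint $j$, since $\omega_j\langle b_j,\hat q_j\rangle=c_j+\mu>0$,

$$-\mu+\omega_j\langle b_j,\theta\hat q_j+t'v_j\rangle\le-\mu+\omega_j\langle b_j,\hat q_j\rangle=c_j.$$

Thus stage $j$ is available for all $t\ge T_j$, where $T_j$ depends on $\omega_j$ but not on the other $\omega_i$. It ends at $(0,0,(t_j-\sigma\ell)v_{j+1})$.

The final stage starts from $(0,0,tv_J)$ with $t\ge T_J$. It uses Lemma 4.2 to reach $q^*=v_J/\|v_J\|$, and then descends along the ray to the origin by exact steps. The last step may be shorter than the others and uses a subgradient from $\{0\}\times[0,v_J]\subset\partial g(0)$.

Choose $\omega_{J-1},\omega_{J-2},\dots,\omega_0$ in this order, each so small that $t_j-\sigma\ell\ge T_{j+1}$. Stage $0$ starts at the origin because $v_0=0$. The stages therefore join into a cycle, which we repeat forever.

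At $w^*=(0,(0,q^*))$,

$$G(w^*)=\|v_J\|\ge\eta\delta e^{\gamma M}\ge c\,\epsilon e^{\gamma M}.$$

The dimension is at most $C_2M$ for a constant $C_2$. Take $M=\lfloor n/C_2\rfloor$ and add unused coordinates. For large $n$ this gives the stated bound, after decreasing $c$. The residual bound follows from (2). ∎

Call a constant tolerance $\epsilon\in(0,1]$ *safe in dimension $n$* if the following holds. For every $n$-dimensional problem satisfying Assumption 2.1 with $\bar w=0$, every limit point $w$ of every run with $\|w\|\le1$ has $G(w)\le1$. Let $\epsilon^*(n)$ be the supremum of the safe tolerances.

**Corollary 4.1** For all large $n$, $\ e^{-Cn}\le\epsilon^*(n)\le e^{-cn}$.

*Proof.* By Theorem 3.1, lower semicontinuity and (2), such limit points satisfy $G(w)\le2C^n\epsilon^\alpha$ when $\epsilon\le C^{-n}$. This gives the lower bound. Theorem 4.1 gives the upper bound. ∎

**Theorem 4.2** Fix parameters as in Assumption 2.1. There is a problem (1) on separable Hilbert spaces, with $f=0$, $\|A\|=1$ and a saddle point at the origin, that has the following property. For some nonincreasing tolerances tending to zero, a run starting at the origin has a strong limit point that is not a saddle point.

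*Proof.* For each large $M$, carry out the construction with $\delta=\delta_M=e^{-\gamma M}/\eta$. Then $s_J=s(0)$, and the corresponding tolerance is a constant multiple of $\delta_M$.

Let all these copies share the space $\ell^2$ containing the curve $s$, and place their other coordinates in mutually orthogonal spaces. Extend the function $g_M$ of copy $M$ by formula (12), and put $g=\sup_Mg_M$. This function is closed and convex, and $g\ge0=g(0)$. Keep $f=0$ and $Ax=(x,0)$.

At an iterate of the $M$-th cycle, each constraint from another copy reads $0\le c_j$. Each linear piece from another copy agrees there with the piece given by an element of $\mathcal V'$. Since $q\in\bigcup_j\mathcal N_j$, we have $g=g_M$ at that iterate. Hence the cycle is admissible for $g$.

Run the cycles one after another. The tolerances decrease to zero, and the points $w^*$ converge strongly to the point whose only nonzero component is $s(0)$. Its gap is at least $\|s(0)\|^2=1$, so it is not a saddle point. ∎

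## 5. Conclusion

For the limit points of Ia-GRPDA in finite dimension, summable tolerances can be replaced by vanishing tolerances and by nothing weaker. The constant tolerance needed for a uniform guarantee is $e^{-\Theta(n)}$, and the qualitative statement fails in Hilbert space.

The examples use adversarial residuals and very long cycles, and we have not estimated their periods. The best constants in the exponent of $\epsilon^*(n)$ and the best power of $\epsilon$ in Theorem 3.1 remain open.
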